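# Federated Learning for Non-IID Data: The Exact Price of Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excess risk bounds for federated learning charge for non-IID data through the average discrepancy distance $\Delta$ between the clients and their mixture. We determine how much of this charge communication can remove. For convex $\lambda$-Lipschitz losses on a high-dimensional domain of radius $B$, the optimal $R$-round error with unlimited local data and balanced weights lies between $\min\{\Delta,\lambda B/(2R+2)\}$ and $\min\{\Delta,\lambda B/(2R)\}$. Thus one-shot averaging is optimal, including its constant, for about $\lambda B/(2\Delta)$ rounds, even against arbitrary protocols with very long messages. For $K$ clients with $m\ge\ln K$ examples each, we prove that the minimax excess risk is
$$\Theta\Big(\min\Big\{\Delta,\frac{\lambda B}{R}\Big\}+\frac{\lambda B}{R\sqrt m}+\frac{\lambda B}{\sqrt{Km}}\Big).$$
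Maximum mean discrepancy (MMD), a common surrogate for $\Delta$, obeys a different law: $R$ rounds of model-size messages divide it by $\sqrt R$.

**Keywords:** Federated Learning · Non-IID · Discrepancy Distance · Minimax Excess Risk.

## 1 Introduction

In federated learning (FL), clients keep their data and exchange a limited number of messages to train a common model [12]. Their distributions usually differ. A basic question is how much accuracy this costs relative to centralized learning (CL), and how much of it further communication recovers.

Many algorithms address the problem. `FedProx` [10] regularizes local training, `SCAFFOLD` [8] corrects local gradients, and `FedSplit` [15] uses operator splitting. Methods such as `DANE` [19] need fewer rounds when the clients' Hessians are close. It is natural to hope for a similar gain when only the clients' *risks* are close, since this is what the discrepancy distance of learning theory measures [11].

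On the theoretical side, Wei, Li, Liu and Wang [22] bound the gap between FL and CL by $\Delta=\sum_kp_k\,disc_L(\rho_k,\rho)$ plus a local sampling term. They then reduce heterogeneity with an MMD regularizer. Their analysis gives no lower bound and does not model communication. Arjevani and Shamir [1] prove an $\Omega(\lambda B/R)$ lower bound for unrelated clients under a structural assumption on the algorithm. Without that assumption they treat one round, and show for quadratics that it may do no better than local training, up to a constant. They ask for assumption-free bounds with several rounds, and leave related non-smooth objectives open. The lower bounds of [23, 24] concern oracle models.

In this paper, we find the optimal dependence on the discrepancy distance over all protocols. It is all or nothing. An error of $\Delta$ takes one round. An error of $0.99\Delta$ takes essentially as many rounds as it would for unrelated clients.

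Our contributions are the following.

- **Theory.** We determine the minimax federated error to within one round (Theorem 4), and the finite-sample minimax excess risk up to absolute constants (Theorem 5). The lower bounds restrict only the length of the messages.
- **Algorithms.** We give an accelerated proximal method for non-IID clients that attains the finite-sample rate (Theorem 7). We also show that heterogeneity measured by MMD can be removed at rate $1/\sqrt R$, which is optimal up to logarithms for Lipschitz losses (Theorem 8).

## 2 Preliminaries and Notations

Let $\mathcal W\subset\mathbb R^d$ be compact, convex and contained in the Euclidean ball of radius $B$. Except in Section 4.3, the loss $\ell(w,z)$ is convex and $\lambda$-Lipschitz in $w$. Client $k\in[K]$ has distribution $\rho_k$ and a known weight $p_k>0$, with $\sum_kp_k=1$. Write $\rho=\sum_kp_k\rho_k$ and
$$F_k(w)=\mathbb E_{z\sim\rho_k}\ell(w,z),\qquad F=\sum_kp_kF_k,\qquad \Delta_k=disc_L(\rho_k,\rho)=\sup_{w\in\mathcal W}|F_k(w)-F(w)|.$$
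We assume $\sum_kp_k\Delta_k\le\Delta$, and let $w^*$ minimize $F$. The letter $C$ denotes absolute constants.

This covers the classifiers $W^T\phi(x)$ with $\|W\|_*\le B$ of [22], when the features are fixed with $\|\phi\|\le1$ and the loss is convex. Conversely, a constant feature turns that class into a Euclidean ball. Our lower bounds therefore hold in that model too, with $d$ outputs and suitable labels.

A *protocol* has $R\ge1$ rounds. In each round, all clients simultaneously post $L$ bits on a public board. A message is an arbitrary function of the client's data, the earlier rounds and shared randomness. The output $\widehat w\in\mathcal W$ is a function of the board and the shared randomness.

We consider two regimes.

- In the *population regime*, client $k$ knows $\rho_k$. Taking $\rho_k$ to be an empirical distribution covers empirical risk minimization.
- In the *sample regime*, $p_k=1/K$ and client $k$ has $m$ independent examples from $\rho_k$. We put $n=Km$.

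The minimax excess risk is
$$\mathcal R^*=\sup_{\ell,\mathcal W}\ \inf_{\text{protocols}}\ \sup_{\rho_1,\dots,\rho_K}\ \mathbb E F(\widehat w)-F(w^*).$$
In the population regime CL has no error, so there we call $\mathcal R^*$ the *federated error*.

## 3 Generalization Analysis

We will show that in the sample regime $\mathcal R^*$ splits into a *discrepancy error* $A_1$, a *local sampling error* $A_2$ and a *centralized error* $A_3$:
$$\mathcal R^*\asymp\underbrace{\min\{\Delta,\lambda B/R\}}_{A_1}+\underbrace{\lambda B/(R\sqrt m)}_{A_2}+\underbrace{\lambda B/\sqrt n}_{A_3}.\tag{1}$$
This section proves the lower bounds, and Section 4 proves the upper bounds.

### 3.1 Bounds of Three Error Terms

**Theorem 1 (Discrepancy Error Bound).** *Suppose some set of clients has total weight $\alpha\in(0,1/2]$. Let $0<\gamma<1/4$ and $d\ge C\gamma^{-2}R^4\log(2RKL/\gamma)$. In both regimes,*
$$\mathcal R^*\ge(1-4\gamma)\min\Big\{\Delta,\frac{\alpha\lambda B}{R+1}\Big\}.$$

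The proof needs two lemmas. The first concerns pointer chasing [14, 20] with random erasures.

**Definition 1 (Erased Pointer Tree).** Let $T=R+1$ and let $\Sigma$ be a finite alphabet. A *node* of depth $t<T$ is a word in $\Sigma^t$, and a *leaf* is a word in $\Sigma^T$. The nodes carry independent uniform pointers $X_v\in\Sigma$. The *true path* is $\pi_0=\emptyset$, $\pi_{t+1}=\pi_tX_{\pi_t}$, and ends at the leaf $\pi=\pi_T$.

There are $I$ players, each *active* at a prescribed set of depths. At every node $v$ of an active depth, a player receives an independent random *pattern*, together with a *view*, which is a fixed function of the pattern and $X_v$. Each possible pattern has probability at least $\theta$. The pattern $0$ reveals nothing about $X_v$. At inactive depths the player receives nothing.

We require that if a player is active at depth $t\ge1$, then its own view at any node of depth $t-1$ always leaves at least $b$ possible values of the pointer.

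For an assignment $\sigma$ of patterns to all players and their active depths, $\mathbb P_\sigma$ denotes the experiment in which the patterns on the true path are set to $\sigma$.

**Lemma 1.** *Consider a deterministic $R$-round protocol among the players whose transcript $\Pi$ has $H$ bits. For every $\sigma$, the law of $(X,\Pi)$ under $\mathbb P_\sigma$ is within total variation*
$$\delta=(3IT)^R\varepsilon_0,\qquad\varepsilon_0=\sqrt{2H/(b\,\theta^{IT})},$$
*of a law under which $X_{\pi_{T-1}}$ is uniform and independent of $(\pi_{T-1},\Pi)$.*

*Proof.* Let $\Pi_r$ be the first $r$ rounds, and let $Q^r_{X,\sigma}$ be its law given $X$ under $\mathbb P_\sigma$. Put
$$D_r(\sigma,\sigma')=\mathbb E_X\,\mathrm{TV}(Q^r_{X,\sigma},Q^r_{X,\sigma'}).$$
Let $\delta_r$ be the maximum of $D_r$ over pairs that agree at all depths less than $r$. Then $\delta_0=0$.

*Step 1: a broken path hides what lies below it.* Suppose that $\sigma,\sigma'$ agree at depths at most $t$. Suppose also that player $i$ is active at depth $t+1$, and that all other players' patterns at depth $t$ are $0$. We claim $D_R(\sigma,\sigma')\le\varepsilon_0$.

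Fix the true-path patterns down to depth $t$ according to $\sigma$, and leave all others random. Condition on $v=\pi_t$, on every pointer except $X_v$, and on player $i$'s view at $v$. Now $X_v$ is uniform on a set $A$ with $|A|\ge b$, and $\Pi$ is a function of the random patterns alone.

For $a\in A$, let $U_a$ list all patterns on the path that starts at $va$ and follows the pointers. These paths are disjoint, so the $U_a$ are independent. Hence their mutual informations with $\Pi$ satisfy $\sum_a\mathsf I(\Pi;U_a)\le H$.

When $X_v=a$, the law $Q^R_{X,\sigma}$ is the law of $\Pi$ given $U_a=\sigma_{>t}$. This event has probability at least $\theta^{IT}$. The Kullback–Leibler divergence of $Q^R_{X,\sigma}$ from the law of $\Pi$ is therefore at most $\mathsf I(\Pi;U_a)/\theta^{IT}$. By the inequalities of Pinsker and Jensen, the total variation averaged over $a$ is at most $\varepsilon_0/2$. The same holds for $\sigma'$, which proves the claim.

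*Step 2: induction on rounds.* Let $\sigma,\sigma'$ differ only in player $i$'s pattern at one depth $t\ge r\ge1$. Given $X$, the players' inputs are independent. Fixing $\Pi_{r-1}$ imposes a separate condition on each input. So the round-$r$ messages are conditionally independent, and the kernel generating player $j$'s message from $\Pi_{r-1}$ depends only on $X$ and on $j$'s own entries of $\sigma$.

The kernels of the players $j\ne i$ are the same under $\sigma$ and $\sigma'$. It thus suffices to compare the laws of the pair consisting of $\Pi_{r-1}$ and $i$'s round-$r$ message.

In both assignments, set the other players' patterns at depth $t-1$ to $0$. This changes each law of $\Pi_{r-1}$ by at most $\delta_{r-1}$ on average, and leaves $i$'s kernels unchanged. Step 1 applies to the modified assignments. Hence $D_r(\sigma,\sigma')\le2\delta_{r-1}+\varepsilon_0$.

Changing one entry at a time gives $\delta_r\le IT(2\delta_{r-1}+\varepsilon_0)$, so $\delta_R\le\delta$. Finally, set all true-path patterns at depth $R=T-1$ to $0$. This costs at most $\delta_R$, and afterwards no player's input depends on $X_{\pi_{T-1}}$. ∎

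The second lemma places the tree in low dimension.

**Lemma 2.** *Let $J\ge1$, $q\ge0$ and $0<\gamma<1$. Let $b>J$ be prime, and let $\Sigma$ consist of the polynomials of degree at most $q$ over $\mathbb F_b$. Suppose $d\ge C\gamma^{-2}T^3J(q+1)\log b$, and let $\mathcal W_0\subset\mathbb R^d$ be the ball of radius $\sqrt{(1+\gamma)TJ}$.*

*For each leaf $u$ there are a point $w_u\in\mathcal W_0$, a linear function $x_u$, and affine functions $g_{u,t,j}$ for $0\le t<T$ and $j\in[J]$, with the following properties. For $s\in\{0,\dots,J\}^T$ write $h_{u,s}=\sum_{t:s_t\ne0}g_{u,t,s_t}$.*

*(a) Every $h_{u,s}$ is $\sqrt{(1+\gamma)T}$-Lipschitz.*

*(b) $\frac1J\sum_{t,j}g_{u,t,j}=1-x_u$.*

*(c) $h_{u,s}(w_u)\le\gamma$. If $u,u'$ first differ at depth $\tau$, with letters $a\ne a'$, then*
$$h_{u,s}(w_{u'})\le\mathbf 1\big[s_\tau\ne0,\ a(s_\tau)\ne a'(s_\tau)\big]+q/J+\gamma.$$

*(d) On $\mathcal W_0$ we have $|x_u|\le2\sqrt T$, and the average of $x_u$ over the last letter of $u$ is at most $2\sqrt{T/b}$.*

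*Proof.* Start with orthonormal vectors $e_{v,j,c}$, indexed by nodes $v$, positions $j\in[J]$ and symbols $c\in\mathbb F_b$. For $u=a_0\cdots a_{T-1}$, let $u_t$ be its prefix of length $t$. Put
$$\xi_{u,t,j}=e_{u_t,j,a_t(j)},\qquad\bar\xi_{u,t}=\frac1J\sum_j\xi_{u,t,j},\qquad w_u=\sum_{t,j}\xi_{u,t,j}.$$
Define
$$g_{u,t,j}(w)=\langle\bar\xi_{u,t-1},w\rangle-\langle\xi_{u,t,j},w\rangle,\qquad x_u(w)=\langle\bar\xi_{u,T-1},w\rangle,$$
where $\langle\bar\xi_{u,-1},w\rangle$ stands for the constant $1$. Property (b) follows by telescoping, and $\|w_u\|^2=TJ$.

In the coordinates of node $u_t$, the gradient of $h_{u,s}$ is one of $0$, $\bar\xi_{u,t}$, $-\xi_{u,t,s_t}$ and $\bar\xi_{u,t}-\xi_{u,t,s_t}$. Each has norm at most $1$, so the whole gradient has norm at most $\sqrt T$.

All $g_{u,t,j}$ vanish at $w_u$. At $w_{u'}$ they vanish unless $t\in\{\tau,\tau+1\}$. For $t=\tau$ the value is $\mathbf 1[a(j)\ne a'(j)]$. For $t=\tau+1$ it is the fraction of positions where $a$ and $a'$ agree, which is at most $q/J$.

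Finally, $\|\bar\xi_{u,T-1}\|=J^{-1/2}$, and its average over the last letter has norm $(Jb)^{-1/2}$.

Let $V$ contain all $w_u$, all gradients of the $h_{u,s}$, all $\bar\xi_{u,T-1}$ and these averages. Then $\log|V|=O(T(q+1)\log b)$. The Johnson–Lindenstrauss lemma [7] gives a linear map $S$ into dimension $O(\beta^{-2}\log|V|)$ such that
$$|\langle Sy,Sy'\rangle-\langle y,y'\rangle|\le\beta\|y\|\|y'\|\qquad(y,y'\in V).$$
Take $\beta=\gamma/(T\sqrt J)$ and replace every vector by its image. Property (b) survives by linearity, and (a), (c) and (d) follow. ∎

Combining Lemma 1 with (d), every output $\widehat w\in\mathcal W_0$ satisfies
$$\mathbb E_\sigma\,x_\pi(\widehat w)\le2\sqrt{T/b}+4\sqrt T\,\delta\le\gamma\tag{2}$$
for a prime $b$ with $\log b=O\big(IT\log(1/\theta)+R\log(IT)+\log(HJ/\gamma)\big)$. Conditioning on the shared randomness extends (2) to randomized protocols.

We call a leaf *consistent* with a table of patterns and views if, at each of its proper prefixes, its next letter is a pointer value compatible with the view there. The true leaf $\pi$ is always consistent.

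*Proof of Theorem 1.* Split the clients into groups $0$ and $1$ of weights $\alpha_0=\alpha$ and $\alpha_1=1-\alpha$. These groups are the two players, and $H=RKL$.

Take $J=1$ and $q=0$. Player $i$ is active at the depths $t\equiv i\pmod2$. Patterns are uniform on $\{0,1\}$, and pattern $1$ reveals the pointer. Definition 1 is satisfied. Draw the players' tables $z_0,z_1$ from $\mathbb P_\sigma$ with $\sigma\equiv1$. Each client in group $i$ has the point mass at $(i,z_i)$ as its distribution, so the two regimes coincide.

Let $s^i$ be the indicator of player $i$'s active depths, and put $c_i=\epsilon/\alpha_i$ for a parameter $\epsilon\ge0$. Define
$$f_i=c_i\max_{u\text{ consistent with }z_i}h_{u,s^i},\qquad G=\max_{i\in\{0,1\}}\ \max_{u\in\Sigma^T}\ c_i\,(h_{u,s^i}-1-\gamma),$$
$$\ell(\cdot,(i,z_i))=\max\{f_i,G\}-(1+\gamma)c_i/2.$$
This loss is convex, and $G$ does not depend on either table.

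*Discrepancy.* Everywhere on the domain,
$$G\le\max\{f_i,G\}\le G+(1+\gamma)c_i.$$
The two groups' risks therefore differ by at most $(1+\gamma)(c_0+c_1)/2$, and
$$\sum_kp_k\Delta_k\le2\alpha_0\alpha_1\cdot(1+\gamma)\frac{c_0+c_1}2=(1+\gamma)\epsilon.$$

*Excess risk.* Up to an additive constant, $F$ equals $\widetilde F=\sum_i\alpha_i\max\{f_i,G\}$. A leaf consistent with $z_i$ cannot first leave the true path at a depth where player $i$ is active. So (c) gives $f_i(w_\pi)\le\gamma c_i$ and $G(w_\pi)\le0$. Hence $\widetilde F(w_\pi)\le2\gamma\epsilon$.

On the other hand, $\pi$ is consistent with both tables, and (b) gives $\widetilde F\ge\epsilon(1-x_\pi)$. By (2), the expected excess risk is at least $(1-3\gamma)\epsilon$.

*Scaling.* By (a), the Lipschitz constant times the radius of $\mathcal W_0$ is at most $(1+\gamma)T\epsilon/\alpha$. Choose $\epsilon=\min\{\Delta,\alpha\lambda B/T\}/(1+\gamma)$ and rescale the ball to radius $B$. Since $\log b=O(T\log T+\log(KL/\gamma))$, the assumed dimension suffices. ∎

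The other two terms of (1) are present even for identically distributed clients.

**Theorem 2 (Local Sampling Error Bound).** *There is a polynomial $P$ such that, in the sample regime with $d\ge P(n,R)\log(2L)$ and any $\Delta\ge0$,*
$$\mathcal R^*\ge\frac{\lambda B}{13(R+1)\sqrt m}.$$

*Proof.* Take $q=m$, $J=8m$ and $\gamma=1/12$. Given the pointers $X$, all clients have the following distribution. An example $z$ contains, independently at each node $v$, an index $s_v$ that is $0$ with probability $1/2$ and otherwise uniform on $[J]$. If $s_v\ne0$, it also contains the value $X_v(s_v)$, which is a share of the pointer in the sense of [18].

Let $s(u)$ list the indices along the leaf $u$, and set
$$\ell(\cdot,z)=\max_{u\text{ consistent with }z}h_{u,s(u)}.$$

The players are now the $K$ clients, each active at every depth. A pattern is an $m$-tuple of indices, so we may take $\theta=(2J)^{-m}$. At most $m$ values of a polynomial of degree at most $m$ leave at least $b$ candidates, so Definition 1 is satisfied. The sampling experiment is a mixture of the laws $\mathbb P_\sigma$, and (2) applies.

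For a consistent leaf and $u'=\pi$, the indicator in (c) vanishes. Hence $F(w_\pi)\le1/8+\gamma$. Choosing $u=\pi$ and averaging over the indices, (b) gives $F\ge(1-x_\pi)/2$. The expected excess risk is therefore at least $3/8-3\gamma/2=1/4$.

The Lipschitz constant times the radius is at most $(13/12)T\sqrt{8m}$, and rescaling gives the bound. The required dimension is $O(T^3m^2\log b)$, which has the stated form. ∎

**Theorem 3 (Centralized Error Bound).** *In the sample regime, $\mathcal R^*\ge\lambda B/(8\sqrt n)$.*

*Proof.* This is the classical two-point bound [13]. On the ball, take $\ell(w,z)=\lambda zw_1$ with $z\in\{-1,1\}$ of mean $\pm\vartheta$, where $\vartheta=1/(4\sqrt n)$. The two sample laws have divergence at most $3n\vartheta^2$, so their total variation is at most $1/2$. The excess risk averaged over the sign is then at least $\lambda\vartheta B/2$. ∎

*Remark 1 (Proof Novelty).* Alternating a chain of links between two clients is the idea of [1]. On a plain chain, the two risks differ by far more than the error being proved. Here the links along any leaf sum to about one at most at *every* candidate solution, because only the first wrong turn contributes. The public function $G$ can therefore cap the difference between the clients without raising the optimum or revealing a pointer.

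### 3.2 Excess Risk Bound

Theorems 1 and 6 give the federated error to within one round.

**Theorem 4 (Exact Federated Error).** *In the population regime, suppose the clients can be split into two groups of equal weight. Let $\gamma,d$ be as in Theorem 1, and let $L\ge2d$. Then*
$$(1-4\gamma)\min\Big\{\Delta,\frac{\lambda B}{2R+2}\Big\}\le\mathcal R^*\le\min\Big\{\Delta,\frac{\lambda B}{2R}\Big\}+3R\lambda B\,2^{-L/d}.$$

For example, take $L=d^{100}$ and let $d\to\infty$. Then $\mathcal R^*\to\Delta$ for every $1\le R\le\lambda B/(2\Delta)-1$. For arbitrary weights, Theorems 1 and 6 give the same limit whenever $R+1\le\alpha\lambda B/\Delta$.

**Theorem 5 (Minimax Excess Risk).** *There is a polynomial $P$ with the following property. In the sample regime, let $K\ge2$, $m\ge\ln K$, $L\ge Cd\log(2dn)$ and $d\ge P(n,R)\log(2L)$. Then (1) holds up to absolute constants, for every $\Delta\ge0$.*

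*Proof.* For the lower bound, take the largest of the bounds in Theorems 1–3, using $\alpha=\lfloor K/2\rfloor/K\ge1/3$. For the upper bound, use the better of the two protocols in Theorem 7. ∎

The conditions on $d$ and $L$ are compatible for all large $d$. The theorem gives a threshold for matching the centralized rate $O(\lambda B/\sqrt n)$. If $\Delta=O(\lambda B/\sqrt n)$, this takes $\Theta(\sqrt K)$ rounds. If $\Delta\sqrt n/(\lambda B)\to\infty$, however slowly, it takes $\Theta(\sqrt n)$ rounds.

*Remark 2 (Novelty).* The main content of Theorems 4 and 5 is the dependence on $\Delta$. The federated error bound of [22] has a discrepancy part and a local sampling part, and communication acts on them differently. The sampling part is divided by $R$. The discrepancy part does not move until a method that ignores similarity overtakes it. In particular, no dimension-free guarantee of the form $\Delta\cdot\varphi(R)$ with $\varphi(R)\to0$ is possible.

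## 4 Algorithm

For a convex function $f$, write
$$\mathrm{prox}_{\eta f}(x)=\arg\min_{w\in\mathcal W}\Big\{f(w)+\frac{\|w-x\|^2}{2\eta}\Big\}.$$

### 4.1 Averaging and Splitting

In the population regime, two known methods suffice: one-shot averaging, and Peaceman–Rachford splitting as used in `FedSplit` [15]. The $O(1/R)$ ergodic rate of splitting is known [4]. We include a proof to obtain the constant.

**Theorem 6.** *In the population regime with $L\ge2d$, the upper bound of Theorem 4 holds for all weights and dimensions.*

*Proof.* First let clients post exact vectors. If $w_k$ minimizes $F_k$, then
$$F\Big(\sum_kp_kw_k\Big)\le\sum_kp_k\big(F_k(w_k)+\Delta_k\big)\le F(w^*)+\Delta.$$

For splitting, set $z_k^0=0$ and $\eta=B/\lambda$. In round $t=0,\dots,R-1$, client $k$ posts $w_k^t=\mathrm{prox}_{\eta F_k}(z_k^t)$. Everyone then computes
$$y_k^t=2w_k^t-z_k^t,\qquad z_k^{t+1}=2\sum_jp_jy_j^t-y_k^t.$$

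On $K$-tuples use the norm $\|z\|^2=\sum_kp_k\|z_k\|^2$. Let $z_\perp$ be the component orthogonal to the constant tuples. Optimality of the proximal point gives
$$\eta\big(F_k(w_k^t)-F_k(w^*)\big)\le\langle z_k^t-w_k^t,\,w_k^t-w^*\rangle=\tfrac14\big(\|z_k^t-w^*\|^2-\|y_k^t-w^*\|^2\big).$$
The tuple $z^{t+1}$ is the reflection of $y^t$ in the constant tuples. Hence $\|z^{t+1}-w^*\|=\|y^t-w^*\|$ and $z_\perp^{t+1}=z_\perp^t-2w_\perp^t$.

Let $\widetilde w=\frac1R\sum_tw^t$, so that $z^R_\perp=-2R\widetilde w_\perp$. Summing over $k$ and $t$ and using convexity,
$$\sum_kp_kF_k(\widetilde w_k)-F(w^*)\le\frac{B^2}{4\eta R}-\frac R\eta\|\widetilde w_\perp\|^2.$$
Output $\widehat w=\sum_kp_k\widetilde w_k$. Replacing each $\widetilde w_k$ by $\widehat w$ costs at most $\lambda\|\widetilde w_\perp\|$. Maximizing over $\|\widetilde w_\perp\|$ bounds the error by
$$\frac{B^2}{4\eta R}+\frac{\eta\lambda^2}{4R}=\frac{\lambda B}{2R}.$$

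Now round each message to a $\nu$-net of $\mathcal W$ with at most $2^L$ points, where $\nu=3B\,2^{-L/d}$. The map $z^t\mapsto z^{t+1}$ is nonexpansive, so $z^t$ moves by at most $2t\nu$. In either method the output moves by at most $R\nu$. ∎

### 4.2 Learning Framework

With finite samples, reusing a client's data can overfit. Algorithm 1 therefore uses each client at most once. It combines the stability of minibatch proximal steps [3, 21] with accelerated stochastic approximation [9] on Moreau envelopes, a smoothing also used in [1, 23]. The difficulty for non-IID data is that the objective changes as clients are used up. We show that this drift costs only $O(\Delta)$ beyond the sampling terms.

---

**Algorithm 1.** Accelerated proximal averaging over fresh clients.

Set $N=\min\{R-1,\lfloor\sqrt{K/2}\rfloor\}$, $\eta=\frac{B\sqrt m}{\lambda(N+1)}$, $\nu=\frac B{(N+1)\sqrt m}$, $a_t=\frac{\eta(t+1)}2$ and $\Lambda_t=\frac{\eta t(t+1)}4$.

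**Server-Aggregate**

1. Set $x_0=v_0=0$ and $U_0=[K]$.
2. For $t=0,\dots,N-1$:
   - draw a uniform $N$-subset $S_t$ of $U_t$, and set $U_{t+1}=U_t\setminus S_t$;
   - $y_t\leftarrow(\Lambda_tx_t+a_tv_t)/\Lambda_{t+1}$;
   - $\widehat g_t\leftarrow\frac1{\eta N}\sum_{k\in S_t}\big(y_t-\text{Client-Update}(k,y_t)\big)$;
   - $v_{t+1}\leftarrow v_t-a_t\widehat g_t$ and $x_{t+1}\leftarrow y_t-(a_t^2/\Lambda_{t+1})\widehat g_t$.
3. Draw $k$ uniformly from $U_N$. Output the projection of Client-Update$(k,x_N)$ onto $\mathcal W$.

**Client-Update**$(k,x)$

Compute $P_k(x)=\mathrm{prox}_{\eta\widehat F_k}(x)$, where $\widehat F_k$ is the local empirical risk. Post its unbiased random rounding $\widetilde P_k(x)$ to the grid of mesh $\nu/\sqrt d$.

---

**Theorem 7.** *In the sample regime, messages of $O(d\log(2dn))$ bits suffice for the following.*

*(i) Algorithm 1 has expected excess risk at most*
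$$9\Delta+\frac{23\lambda B}{R\sqrt m}+\frac{33\lambda B}{\sqrt n}.$$

*(ii) If $m\ge\ln K$, a variant has expected excess risk $O(\lambda B/R+\lambda B/\sqrt n)$ for every $\Delta$.*

*Proof.* (i) Let
$$G_k(x)=\mathbb E\min_{w\in\mathcal W}\Big\{\widehat F_k(w)+\frac{\|w-x\|^2}{2\eta}\Big\}.$$
This function is convex and $1/\eta$-smooth, with gradient $(x-\mathbb EP_k(x))/\eta$. Let $G(x)$ and $P(x)$ be the minimum value and minimizer with $F$ in place of $\widehat F_k$.

*Local estimates.* By strong convexity, replacing one example moves $P_k(x)$ by at most $2\eta\lambda/m$. The replace-one argument [3] then gives, for fixed $x$,
$$\mathbb E\big[F_k(P_k(x))-\widehat F_k(P_k(x))\big]\le\varepsilon:=2\eta\lambda^2/m.$$

Put $D_k=\Delta_k+\varepsilon$ and $D=\Delta+\varepsilon$. Evaluating at $P(x)$ gives $G_k\le G+\Delta_k$. In the other direction, strong convexity gives
$$G_k(x)+D_k\ge\mathbb E\Big[F(P_k(x))+\frac{\|P_k(x)-x\|^2}{2\eta}\Big]\ge G(x)+\frac{\mathbb E\|P_k(x)-P(x)\|^2}{2\eta}.\tag{3}$$
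Rounding adds variance at most $\nu^2\le\eta\varepsilon$. Hence, for all $x$,
$$|G_k(x)-G(x)|\le D_k,\qquad\mathbb E\|\widetilde P_k(x)-P(x)\|^2\le4\eta D_k.\tag{4}$$

*Variance and drift.* Let $\bar G_t$ be the average of $G_k$ over $U_t$. Given the past, $\widehat g_t$ has mean $g=\nabla\bar G_t(y_t)$. Let $V_t$ be its conditional variance.

Sampling without replacement does not increase the variance of a mean. Moreover, $U_t$ and $S_t$ are marginally uniform subsets. So (4) gives $\mathbb EV_t\le4D/(\eta N)$. Also,
$$\bar G_{t+1}-\bar G_t=\frac N{|U_{t+1}|}\Big(\bar G_t-\frac1N\sum_{k\in S_t}G_k\Big).$$
Since $|U_{t+1}|\ge N^2$, (4) gives $\mathbb E\|\bar G_{t+1}-\bar G_t\|_\infty\le2D/N$.

*Potential.* We have $\Lambda_{t+1}=\Lambda_t+a_t$ and $a_t^2\le\eta\Lambda_{t+1}$. Write $\mathbb E_t$ for expectation given the past. Smoothness, expansion of the square, and convexity give respectively
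$$\Lambda_{t+1}\mathbb E_t\bar G_t(x_{t+1})\le\Lambda_{t+1}\bar G_t(y_t)+\tfrac{a_t^2}2\big(V_t-\|g\|^2\big),$$
$$\tfrac12\mathbb E_t\|v_{t+1}-w^*\|^2=\tfrac12\|v_t-w^*\|^2-a_t\langle g,v_t-w^*\rangle+\tfrac{a_t^2}2\big(V_t+\|g\|^2\big),$$
$$\Lambda_{t+1}\bar G_t(y_t)\le\Lambda_t\bar G_t(x_t)+a_t\bar G_t(w^*)+a_t\langle g,v_t-w^*\rangle.$$

Let $\Phi_t=\Lambda_t(\bar G_t(x_t)-\bar G_t(w^*))+\frac12\|v_t-w^*\|^2$. Adding the three relations and then passing from $\bar G_t$ to $\bar G_{t+1}$,
$$\mathbb E\Phi_{t+1}-\mathbb E\Phi_t\le a_t^2\,\mathbb EV_t+2\Lambda_{t+1}\mathbb E\|\bar G_{t+1}-\bar G_t\|_\infty\le8D\Lambda_N/N.$$
Since $\Phi_0\le B^2/2$ and $\mathbb E\bar G_N(w^*)\le F(w^*)$, we obtain
$$\mathbb E\bar G_N(x_N)\le F(w^*)+\frac{4B^2}{\eta(N+1)^2}+8D.$$
For $N=0$ this follows directly from $\bar G_0(0)\le F(w^*)+B^2/(2\eta)$.

By (3), $\mathbb EF(\widehat w)\le\mathbb E\bar G_N(x_N)+D+\lambda\nu$. The excess risk is thus at most
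$$9\Delta+\frac{23\lambda B}{(N+1)\sqrt m}.$$
The claim follows from $N+1\ge\min\{R,\sqrt{K/2}\}$.

(ii) If $n<21$, any output will do. Otherwise create $n'=\lfloor n/21\rfloor$ virtual clients. Assign each independently to a uniform real client, which gives it an unused example.

If the supplies were unlimited, the virtual clients would hold independent examples from $\rho$. Part (i), with $n'$ clients, one example each and zero discrepancy, would then give the claim. A real client posts the sum of its virtual clients' grid vectors.

The probability that some supply runs out is at most
$$K\binom{n'}{m+1}K^{-m-1}\le K(en'/n)^{m+1}\le Ke^{-2m}\le n^{-1/2},$$
where the last step uses $m\ge\ln K$. On this event output any point. This adds at most $2\lambda B/\sqrt n$. ∎

### 4.3 Maximum Mean Discrepancy

The algorithm of [22] uses MMD [5] in place of the discrepancy distance. Suppose every $\ell(w,\cdot)$ lies in the unit ball of a separable reproducing kernel Hilbert space on labeled examples, with kernel bounded by $\kappa^2$. Let $\mu_k,\mu$ be the mean embeddings of $\rho_k,\rho$. Then
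$$\Delta_k\le\mathrm{MMD}[\rho_k,\rho]=\|\mu_k-\mu\|.$$
A bound on this larger quantity can be exploited from the first few rounds, even without convexity.

**Theorem 8.** *Consider the population regime with a $\lambda$-Lipschitz loss, not necessarily convex, and suppose $\|\mu_1-\mu\|\le M$.*

*(i) For $R\ge2$, some protocol has expected error $O(M/\sqrt R)$ with*
$$L=O\big(d\,\log(2+\lambda BR/M)\,\log(2+\kappa R/M)\big).$$

*(ii) For all $d,R,L$, there is such a problem with two equally weighted clients, $\kappa\le M$ and $\lambda B\le M\,\mathrm{poly}(d,R,L)$, on which every protocol has worst-case error $\Omega\big(M/\sqrt{1+RL/d}\big)$.*

*Proof.* (i) We sketch the mean embedding, as in compressive learning [6], and use client 1 as a control variate. Let $\mathcal N$ be a $\nu$-net of $\mathcal W$ with $\nu=\min\{B,M/(\lambda\sqrt R)\}$ and $\ln|\mathcal N|\le s_0=\lceil d\ln(3B/\nu)\rceil$.

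Let $\Gamma_1,\dots,\Gamma_s$, with $s=(R-1)s_0$, be shared independent isonormal Gaussian processes on the Hilbert space. In the first $R-1$ rounds, each client $k$ posts the numbers $\Gamma_i(\mu_k)$. In the last round, client 1 posts a minimizer over $\mathcal N$ of
$$F_1(w)+\frac1s\sum_{i=1}^s\Gamma_i(\mu-\mu_1)\,\Gamma_i(\ell(w,\cdot)).$$

The summands are independent, with mean $F(w)-F_1(w)$ and subexponential norm $O(M)$. By Bernstein's inequality and a union bound, the expected maximal deviation from $F$ on $\mathcal N$ is $O(M\sqrt{s_0/s})=O(M/\sqrt R)$.

Clipping and rounding each $\Gamma_i(\mu_k)$ to $O(\log(2+\kappa R/M))$ bits gives root mean square error at most $M/\sqrt R$. Since $s\ge s_0$, we have $\mathbb E\max_{w\in\mathcal N}\frac1s\sum_i\Gamma_i(\ell(w,\cdot))^2=O(1)$. By Cauchy–Schwarz, rounding adds $O(M/\sqrt R)$.

(ii) Let $Q=3Q'+4$ and $\mathcal W=[1,Q]^d$. An example is a set $z\subseteq[d]\times[Q]$, with feature vector $M\mathbf 1_z/\sqrt{dQ}$. Let $j_i$ be the unbiased random rounding of $w_i$ to a neighboring integer, and set
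$$\ell(w,z)=-\frac M{d\sqrt Q}\sum_{i=1}^d\Pr[(i,j_i)\in z].$$
This loss has Hilbert norm at most $1$. Give the two clients point masses at sets $x$ and $y$, so that $\|\mu_1-\mu\|\le M/2$.

Suppose a protocol always has expected error at most $M/(8\sqrt Q)$, and round its output as above. Whenever every row meets $x\cap y$, the rounded output misses $x\cap y$ in at most a quarter of the rows in expectation.

We use this to decide disjointness of $x',y'\subseteq[d]\times[Q']$ under the promise $|x'\cap y'|\le1$. That task needs $\Omega(dQ')$ bits at error $1/3$ [17]. The reduction symmetrizes the input in the manner of [16]:

1. In each row, add one or two new common elements, according to a shared fair coin.
2. Pad each player's row to size $Q'+2$, using $Q'+1$ columns reserved for that player.
3. Randomly permute the rows, and independently the columns within each row.

For disjoint inputs this produces a fixed law $\mathcal D$. Now suppose the inputs share an element. With probability $1/2$, exactly one common element is added to its row. In that case the row's position is uniform, and the instance has law $\mathcal D$ conditioned on that row having two common elements.

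The conditioning event has probability $1/2$, so the protocol fails on that row with probability at most $1/2$. Given the instance and the row, the original element is equally likely to be either common element. It is therefore found with probability at least $1/8$.

The players test whether any output element belongs to $x'\cap y'$ using $d+1$ bits. Ten repetitions decide disjointness, so $10(2RL+d+1)=\Omega(dQ')$. This is false for $Q'=\lceil C(1+RL/d)\rceil$ with $C$ large enough. ∎

## 5 Comparison with Other Bounds

Table 1 places the results beside the closest earlier ones.

**Table 1.** Error bounds with $\lambda B=1$. The first row omits factors for the number of classes and the confidence level. In the third row, each client makes $m$ oracle calls.

| Work | Model | Bound |
|---|---|---|
| [22] | Known weights, no limit on communication | $O(\Delta+1/\sqrt m)$ |
| [1] | Unrelated clients, restricted algorithms | $\Omega(1/R)$ |
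| [23] | IID clients, proximal oracles | $\Omega(1/m+1/\sqrt n)$ and $O(\min\{1/\sqrt m,\,1/R+1/\sqrt n\})$ |
| Theorem 4 | All protocols, population regime | Between $\min\{\Delta,\frac1{2R+2}\}$ and $\min\{\Delta,\frac1{2R}\}$ |
| Theorem 5 | All protocols, sample regime | $\Theta(\min\{\Delta,1/R\}+1/(R\sqrt m)+1/\sqrt n)$ |
| Theorem 8 | MMD at most $M$, Lipschitz losses (no normalization of $\lambda B$), $L=\widetilde\Theta(d)$ | $\widetilde\Theta(M/\sqrt R)$ |

The lower bounds of Section 3 are worst-case statements over convex losses in high dimension. Their examples are large tables, much longer than the messages. Particular losses can behave better: for quadratics on a ball, small discrepancy already forces close Hessians. We do not determine the smallest dimension in which Theorems 4 and 5 hold, or whether Theorem 7(ii) needs $m\ge\ln K$.

## 6 Conclusion

We determined the minimax cost of non-IID data, measured by the discrepancy distance, in high-dimensional convex federated learning. The average discrepancy is the exact federated error until about $\lambda B/(2\Delta)$ rounds have been used. The local sampling error, by contrast, decreases as $1/R$ from the start, and heterogeneity measured by MMD decreases as $1/\sqrt R$. Discrepancy and MMD are therefore not interchangeable when communication is limited.
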